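# High-Accuracy List Decoding for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $\alpha$-fraction of a dataset in $\mathbb R^d$ has the form $\mu+\text{noise}$, and that the rest is adversarial. Chen, Compton, Kane and Li showed that if the noise is standard Gaussian, then $\mu$ can be list-decoded to any fixed accuracy $\varepsilon$ in polynomial time. We show that this is possible for *every* noise distribution.

Our algorithm accesses the noise only through samples, and needs no moment, smoothness or independence assumption. With error measured against the quantiles of the one-dimensional marginals, its running time and list size are $d^{O(k)}e^{O(k^5)}$, where $k=\lceil\log^2(1/\alpha)/\varepsilon^2\rceil$. The exponent of $d$ is unconditionally optimal up to a constant factor. It follows that $O(\log d)$ trusted samples suffice for semi-verified estimation in any location family, which is also optimal. For subgaussian noise, the list size does not depend on the dimension. The main tool is a version of stochastic localization that can be learned from samples, in which posterior moments are replaced by calibrated forecasts.

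## 1 Introduction

When most of a dataset is adversarial, no single estimate can be reliable. List-decodable learning [BBV08, CSV17] asks instead for a short list that contains one good estimate. The usual guarantees are coarse. If an $\alpha$-fraction of the points are inliers, the best candidate for their mean has error about $\alpha^{-1/2}$ under a covariance bound, and about $\sqrt{\log(1/\alpha)}$ for Gaussians [CSV17, DKS18]. Both exceed the scale of the noise.

Chen, Compton, Kane and Li [CCKL25] found that a longer list can buy arbitrary accuracy. For inliers from $N(\mu,I)$, they showed that $\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$ candidates are necessary and sufficient for error $\varepsilon$, and that the list can be found in polynomial time for fixed $\alpha,\varepsilon$.

Their proofs use Gaussian isoperimetry and Hermite polynomials. The underlying effect also seems to need light tails: a small shift of a Gaussian multiplies its far tail by more than $1/\alpha$, and adding outliers cannot conceal this. A small shift of Laplace or Cauchy noise has no such effect. Moreover, a general high-dimensional distribution cannot be learned, so an algorithm has no access to its density. This raises the following question.

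> *For which noise distributions is efficient high-accuracy list decoding possible?*

The question also matters for *semi-verified learning* [CSV17], where a few trusted samples select a candidate from the list. Trusted samples alone require a sample size linear in $d$. An accurate list of polynomial size reduces this to $\log d$.

### 1.1 Our Results

The answer is that no assumption on the noise is needed. We only have to fix a unit of length.

**Definition 1.1.** A distribution $\nu$ on $\mathbb R^d$ has *unit scale* if $\Pr_{X\sim\nu}[|\langle u,X\rangle|>1]\le 1/4$ for every unit vector $u$. We write $\nu_\mu$ for the law of $\mu+X$.

Every distribution has unit scale after rescaling. The condition holds if $\mathbb E XX^\top\preceq I/4$, and it also allows noise with no mean.

**Definition 1.2 (List-decodable location estimation).** The input is a dataset of $n$ points that is *$\alpha$-pure* for $\nu_\mu$: at least $\alpha n$ points are independent samples from $\nu_\mu$, and the others are arbitrary and may depend on them. The algorithm may then draw independent *reference samples* from the unit-scale distribution $\nu$. It has *error* $\varepsilon$ if its list contains a point within Euclidean distance $\varepsilon$ of $\mu$.

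Reference samples carry no information about $\mu$. They replace the assumption that the noise is known to be standard Gaussian. Some knowledge of the noise is necessary. Indeed, $N(v,I-vv^\top/2)\le 4\,N(0,I)$ as measures for every unit $v$, so even unknown Gaussian noise forces a list of size $2^{\Omega(d)}$.

Throughout, $d\ge2$, $\alpha\in(0,1/2]$, $\varepsilon\in(0,1]$, and
$$\ell=\log(1/\alpha),\qquad k=\lceil \ell^2/\varepsilon^2\rceil .$$

**Theorem 1.3.** *There is an algorithm that, for every unit-scale $\nu$, takes an $\alpha$-pure dataset of size $n=d^{O(k)}$ and achieves error $\varepsilon$ with probability at least $0.99$. Its list size, running time and number of reference samples are at most*
$$d^{O(k)}\,e^{O(k^5)} .$$
*If in addition $\|\langle u,X\rangle\|_{L^p(\nu)}\le\sqrt p$ for all unit $u$ and all $p\ge 2$, then a list of size $e^{O(k^5)}$ suffices.*

For comparison, the Gaussian algorithm of [CCKL25] takes time $d^{O(k)}+\exp\exp(\tilde O(k))$. Theorem 1.3 attains the same order of exponent in $d$ for all noise, and removes the double exponential. For Gaussians, their list of size $e^{O(k)}$ is shorter than ours. We have not optimized the factor $e^{O(k^5)}$.

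Our second result shows that $d^{\Theta(k)}$ is the true list size for general noise. In particular, no algorithm can improve the order of the exponent in the running time.

**Theorem 1.4 (informal, see Theorem 4.1 and Lemma 4.3).** *With infinitely many samples, $d^{O(k)}$ candidates suffice for every unit-scale $\nu$. For product Laplace noise and $d\ge k^2$, $d^{\Omega(k)}$ candidates are necessary.*

**Corollary 1.5.** *Suppose that we also have $O\big((k\log d+k^5)/\varepsilon^2\big)$ independent trusted samples from $\nu_\mu$. Then in time $d^{O(k)}e^{O(k^5)}$ we can output a single point that is within $\varepsilon$ of $\mu$ with probability $0.98$.*

For large $d$, this is $O(\log^2(1/\alpha)\log d/\varepsilon^4)$ trusted samples, which is optimal by Lemma 4.3. The proof is in Appendix A.1.

### 1.2 Related work

List-decodable mean estimation has been studied under covariance, moment and subgaussian assumptions [CSV17, DKS18, KSS18, DHPT25]. These algorithms do not need to know the noise, and their error grows with $1/\alpha$. The closest work is [CCKL25], from which we take the problem and the idea of filtering with Hermite tensors. Similar exponents arise for Gaussians with missing data [DKP26, VPHK26]. Mixtures of translates of a distribution with slow Fourier decay are learned in [KKLZ26]. We know of no earlier high-accuracy list decoder for non-Gaussian noise.

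We use stochastic localization [Eld13] in its filtering form [EM22]. Comparing its martingales with Gaussians goes back to [EL14]. Lemma 4.2 is close in spirit to the recent optimal mean-width bounds for convex bodies [Biz26, PP26]. For Gaussians, the integral of a maximum of translates is related to metric entropy in [Mou23].

On the algorithmic side we use multicalibration [HKRR18, JLPRV21, GKSZ22], matrix multiplicative weights [AK07], a filter resembling the one-class support vector machine [SPSSW01], and random tensor contractions in the style of [BKS15].

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $g$ for a standard Gaussian vector, $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_p$ for $L^p$ norms of random variables. We count operations on real numbers. Gaussian sampling, spectral decompositions and the explicit convex programs below are treated as exact polynomial-time primitives.

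Let $H_j(z)$ be the symmetric Hermite tensor of order $j$, normalized so that $\langle H_j(z),u^{\otimes j}\rangle=\mathrm{He}_j(\langle u,z\rangle)/\sqrt{j!}$ for unit $u$. Gaussian hypercontractivity gives, for $q\ge2$ and all tensors $F_j$,
$$\Big\|\sum_j q^{-j/2}\langle F_j,H_j(g)\rangle\Big\|_q^2\le\sum_j\|F_j\|^2. \tag{1}$$

A *density matrix* is a positive semidefinite matrix of trace one. For symmetric $\Sigma$, put $M(\Sigma)=e^\Sigma/\operatorname{tr}e^\Sigma$. If $0\preceq A\preceq I$, then the Golden–Thompson inequality and $e^A\preceq I+2A$ give
$$\log\operatorname{tr}e^{\Sigma+A}\le\log\operatorname{tr}e^\Sigma+2\langle M(\Sigma),A\rangle. \tag{2}$$

### 2.1 Low-accuracy list decoding and trimming

We use two preprocessing steps.

**Theorem 2.1 ([CSV17], weakened).** *Given an $\alpha$-pure dataset of size at least $(d/\alpha)^C$ for a distribution with covariance at most $\sigma^2I$, one can find in polynomial time $O(1/\alpha)$ points such that, with probability $0.999$, one of them is within $O(\sigma/\alpha)$ of the mean.*

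**Lemma 2.2.** *Let $\nu$ have unit scale, and put $\sigma=400$. With $\mathrm{poly}(d)$ time and reference samples we can find, with probability $0.999$, an efficiently computable $f:\mathbb R^d\to[0,1]$ such that $\mathbb E_\nu f\ge0.7$, and $X^\circ\sim\nu^\circ:=f\nu/\mathbb E_\nu f$ satisfies*
$$\mathbb E X^\circ X^{\circ\top}\preceq\sigma^2I,\qquad \|X^\circ\|\le\sigma\sqrt d .$$

Lemma 2.2 is proved in Appendix A.2. We have $\nu^\circ\le2\nu$, and we can sample $\nu^\circ$ by rejection.

## 3 Technical overview

### 3.1 Information-theoretic bound

Reveal the noise $X$ gradually through $y_t=tX+B_t$, where $B$ is a Brownian motion. Let $V_t$ be the posterior covariance of $X$. The score of $X+g$ is a martingale that moves like Brownian motion, except in directions where $V_t$ is large.

There may always be such directions. However, $\mathbb EV_t\preceq\operatorname{Cov}(X)$, so $O(\log d)$ independent copies of the martingale together move in every direction. The score therefore dominates a Gaussian up to a factor $\sqrt{\log d}$. This turns the Gaussian list size $e^{O(k)}$ into $d^{O(k)}$.

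### 3.2 Efficient list-decodable learning

**Replacing the posterior.** We cannot learn posterior means and covariances. We can, however, learn forecasts of them that pass polynomially many calibration tests. Running the process with these forecasts produces a vector $Z$ whose low-degree moments are Gaussian. It also produces a matrix $A$ that records the directions in which the forecast variance was large. Shifting the input shifts $Z$, except in those directions.

**Three ways to make progress.** Let $v$ be the direction from our current estimate to $\mu$. Consider the rare event that $Z$ is about $\sqrt k$ in direction $v$. If $A$ is small along $v$ on this event, then the shift amplifies the event by more than $1/\alpha$. A moment tensor of the filtered data then correlates with a power of $v$.

Otherwise $A$ is large along $v$, so the *reference* samples point towards $v$. This is what happens along the coordinate axes of Laplace noise. We feed sampled matrices $A$ to matrix multiplicative weights. Either a sample makes progress towards $v$ with probability $e^{-O(k)}$, or the current weights define a tensor that correlates with a power of $v$. Such progress can occur only $O(\log d)$ times, which gives the exponent $d^{O(k)}$.

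## 4 Information-theoretic bound

Following [CCKL25], call $\mu$ *$\alpha$-consistent* with a distribution $D$ if $\alpha\nu_\mu\le D$. The algorithm of Section 5 does not depend on this section.

**Theorem 4.1.** *For every unit-scale $\nu$ and every $D$, the $\alpha$-consistent points can be covered by $d^{O(k)}$ balls of radius $\varepsilon$.*

### 4.1 The score dominates a Gaussian

**Lemma 4.2.** *Let $X$ be bounded and independent of $g$, with $\operatorname{Cov}(X)\preceq I/4$. Put $s=\mathbb E[g\mid X+g]$. For a finite set $\Theta$, let $f_\Theta(x)=\max_{\theta\in\Theta}\langle\theta,x\rangle$. Then*
$$\mathbb Ef_\Theta(g)\le C\sqrt{\log d}\;\mathbb Ef_\Theta(s).$$

*Proof.* Both $g$ and $s$ are centered, so we may assume $0\in\Theta$. The Lipschitz constant of $f_\Theta$ is then $\max_\theta\|\theta\|\le3\,\mathbb Ef_\Theta(g)$.

Let $m_t$ and $V_t$ be the posterior mean and covariance of $X$ given $y_t=tX+B_t$. The filtering equations [EM22] state that $W_t=y_t-\int_0^tm_r\,dr$ is a Brownian motion and $dm_t=V_t\,dW_t$. Hence $s$ has the law of
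$$y_1-m_1=\int_0^1(I-tV_t)\,dW_t .$$

Take $N=\lceil C\log d\rceil$ independent copies $s_i$. Their sum is the endpoint of a martingale with covariance rate
$$\sum_i(I-tV^i_t)^2\succeq\sum_i(I-2V_t^i)_+ .$$
Each summand on the right lies between $0$ and $I$. It has mean at least $I/2$, since $\mathbb EV_t\preceq I/4$. By the matrix Chernoff bound [Tro12], the event $E_t$ that the rate has an eigenvalue below $N/4$ has probability at most $de^{-N/16}$.

Let $R=\frac{\sqrt N}2\int_0^1\mathbf 1_{E_t}\,dB'_t$ for an independent Brownian motion $B'$. Then $\mathbb E\|R\|^2\le1$, and the martingale ending at $\sum_is_i+R$ has rate at least $NI/4$. Apply Itô's formula to the convex function $x\mapsto\mathbb Ef_\Theta\big(x+\frac12\sqrt{N(1-t)}\,g\big)$, and then use subadditivity:
$$\tfrac{\sqrt N}2\,\mathbb Ef_\Theta(g)\le\mathbb Ef_\Theta\Big(\sum_is_i+R\Big)\le N\,\mathbb Ef_\Theta(s)+3\,\mathbb Ef_\Theta(g).$$
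The lemma follows, as we may take $\sqrt N\ge12$. ∎

### 4.2 Proof of Theorem 4.1

Every consistent $\mu$ satisfies $\frac\alpha2\nu^\circ_\mu\le D$. Suppose that $N=\lceil5/\alpha\rceil$ consistent points were pairwise at least $\sigma\sqrt{8N}$ apart. By Chebyshev's inequality, each translate of $\nu^\circ$ would put half its mass in its own Voronoi cell. Then $D$ would have mass at least $N\alpha/4>1$. So $O(1/\alpha)$ balls of radius $O(\alpha^{-1/2})$ cover the consistent points.

Now let $\Theta$ be an $r/2$-separated set of consistent points in a ball of radius $r$, which we center at the origin. Scale by $a=\min(1/(2\sigma),\sqrt\ell/r)$ and add standard Gaussian noise. This preserves consistency. Let $p$ be the density of $aX^\circ+g$, and put $s(x)=\mathbb E[g\mid aX^\circ+g=x]$. For $\mu\in\Theta$,
$$\frac{p(x-a\mu)}{p(x)}=\mathbb E\big[e^{a\langle\mu,g\rangle-a^2\|\mu\|^2/2}\,\big|\,aX^\circ+g=x\big]\ge e^{a\langle\mu,s(x)\rangle-\ell/2}.$$
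A second use of Jensen's inequality gives
$$\frac2\alpha\ge\int\max_{\mu\in\Theta}p(x-a\mu)\,dx\ge\exp\big(a\,\mathbb Ef_\Theta(s)-\ell/2\big).$$
Sudakov's inequality states that $\mathbb Ef_\Theta(g)\ge cr\sqrt{\log|\Theta|}$. With Lemma 4.2, we obtain
$$\log|\Theta|\le C(\ell^2/r^2+\ell)\log d .$$
This bounds the increase in the logarithm of the covering number when the radius is halved. Summing over dyadic $r$ between $\varepsilon$ and $O(\alpha^{-1/2})$ gives $O(k\log d)$. ∎

### 4.3 List size lower bound

**Lemma 4.3.** *Let $\nu$ have density proportional to $\exp(-3\sum_i|x_i|)$. Suppose $\alpha\le1/4$, $\varepsilon\le1/20$, $d\ge k^2$ and $n\ge C/\alpha$. Every algorithm that has error $\varepsilon$ with probability $0.9$ needs a list of size $d^{\Omega(k)}$. Every semi-verified estimator with this guarantee needs $\Omega(k\log d/\varepsilon^2)$ trusted samples.*

The proof is in Appendix A.3.

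## 5 Efficient list-decodable learning

We now prove Theorem 1.3. First apply Lemma 2.2. For the analysis only, retain each inlier $\mu+X$ with probability $f(X)$. With probability $0.999$, this leaves at least $\alpha n/2$ independent samples from $\nu^\circ_\mu$. We call them the *good points*.

### 5.1 Gaussianizing the noise

Fix $\eta=10^{-7}$.

**Theorem 5.1.** *Suppose we can sample a vector $X$ with $\|X\|\le\sqrt d$ and $\mathbb EXX^\top\preceq\eta I$. Let $K\ge1$ and $0<\delta\le\eta$. In time $((dK)^K/\delta)^{O(1)}$ we can construct a randomized map, computable in the same time, from paths $(y_t)$ on a finite grid in $[0,1]$ to tuples*
$$Z,Z'\in\mathbb R^d,\qquad \tau\in[0,1],\qquad 0\preceq A\preceq I .$$
*With probability $1-\delta$, the map has the following properties when $y_t=tX+B_t$. First, $\mathbb EA\preceq2\eta I$. Second, for every polynomial $p$ of degree at most $K$, up to errors of norm at most $\delta\|p(g)\|_2$,*

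- *(a) $\mathbb Ep(Z)\approx\mathbb Ep(g)$ and $\mathbb Ep(Z')\approx\mathbb Ep(g)$;*
- *(b) $\mathbb E[p(Z)B_1]\approx\mathbb E[(I-(1+\tau)A)\nabla p(Z')]$;*
- *(c) $\mathbb E[p(Z)X]\approx\mathbb Ep(g)\,\mathbb EX+\mathbb E[A\nabla p(Z')]$.*

The proof uses the following form of multicalibration, proved in Appendix A.4. The tests may depend on the forecast itself.

**Lemma 5.2.** *Suppose we can sample a pair $(W,\Phi)$, where $\Phi$ lies in a compact convex set $\mathcal K\subset\mathbb R^m$ of diameter at most $\Lambda$ onto which we can project. Let $\psi_1,\dots,\psi_J$ be efficiently computable tests with $\mathbb E\sup_{\kappa\in\mathcal K}\psi_j(W,\kappa)^2\le\Lambda^2$. In time $\mathrm{poly}(m,J,\Lambda,1/h,1/\delta)$ we can find a forecast $\hat\Phi(W)\in\mathcal K$, computable in the same time, such that with probability $1-\delta$,*
$$\big\|\mathbb E[\psi_j(W,\hat\Phi)(\Phi-\hat\Phi)]\big\|\le h\quad\text{for all }j .$$

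*Proof of Theorem 5.1.* In this proof, $\Lambda$ denotes quantities bounded by $(dK)^{O(K)}$. We use the time grid $0,h,2h,\dots,1$, with $h$ chosen at the end.

**Construction.** Set $Z_0=0$. At time $t$ we form a forecast $(m_t,Q_t)$ of $(X,XX^\top)$. It is a function of $(y_t,Z_t)$ with values in the convex set
$$\mathcal K=\{(m,Q):Q\succeq mm^\top,\ \operatorname{tr}Q\le d\}.$$
Put
$$V_t=Q_t-m_tm_t^\top,\qquad P_t=(I+V_t)^{-1},\qquad A_t=I-P_t=V_tP_t .$$
With an independent Brownian motion $B'$, define
$$Z_{t+h}=Z_t+P_t(y_{t+h}-y_t-hm_t)+(I-P_t^2)^{1/2}(B'_{t+h}-B'_t).$$
Choose $\tau$ uniformly from $\{0,h,\dots,1-h\}$. Output $Z=Z_1$, $A=A_\tau$ and $Z'=Z_\tau+\sqrt{1-\tau}\,g$, where $g$ is fresh.

Suppose that $y_t=tX+B_t$. Let $\mathcal G_t$ be generated by $X$ and the two Brownian motions up to time $t$. Then
$$Z_{t+h}=Z_t+h\Delta_t+\xi_t,\qquad \Delta_t=P_t(X-m_t).$$
Given $\mathcal G_t$, the vector $\xi_t$ is $N(0,hI)$, and its covariance with $B_{t+h}-B_t$ is $hP_t$. Since $\|\Delta_t\|\le2\sqrt d$, the vector $Z_t$ is within $2\sqrt d$ of an $N(0,tI)$ vector. Thus all moments of order $O(K)$ of $Z_t,y_t,B_t$ are at most $\Lambda$, whatever the forecasts are.

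**Calibration.** We learn the forecasts in order of increasing $t$, using Lemma 5.2 with accuracy $h$ and failure probability $h\delta$. The tests are all products of three factors:

- a monomial in $Z_t$ of degree at most $K$;
- either $1$ or an entry of $P_t$;
- either $1$ or an entry of $m_t$ or $y_t$.

The constant test gives $\mathbb EA_t\preceq\mathbb EQ_t\preceq(\eta+h)I$.

Normalize $\|p(g)\|_2=1$, and let $p_t(z)=\mathbb Ep(z+\sqrt{1-t}\,g)$. Its coefficients are at most $\Lambda$. Put $\zeta_t=\langle\nabla p_t(Z_t),\Delta_t\rangle$. Expanding in monomials and using calibration,
$$\mathbb E\zeta_t=O(\Lambda h),\qquad \mathbb E[\zeta_ty_t]=O(\Lambda h),\qquad \mathbb E[\zeta_tX]=\mathbb E[A_t\nabla p_t(Z_t)]+O(\Lambda h). \tag{3}$$
For the last identity, write $\zeta_tX=X(X-m_t)^\top P_t\nabla p_t(Z_t)$ and use
$$X(X-m_t)^\top=V_t+(XX^\top-Q_t)-(X-m_t)m_t^\top .$$

**One step.** Gaussian convolution and integration by parts give the exact identities
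$$\mathbb E[p_{t+h}(Z_{t+h})\mid\mathcal G_t]=p_t(Z_t+h\Delta_t),$$
$$\mathbb E[p_{t+h}(Z_{t+h})(B_{t+h}-B_t)\mid\mathcal G_t]=hP_t\nabla p_t(Z_t+h\Delta_t).$$
Expand to first order in $h$, and apply (3) together with $B_t=y_t-tX$. Up to errors $O(\Lambda h^2)$, the increments of
$$\mathbb Ep_t(Z_t),\qquad \mathbb E[p_t(Z_t)B_t],\qquad \mathbb E[p_t(Z_t)X]$$
are respectively
$$0,\qquad h\,\mathbb E[(P_t-tA_t)\nabla p_t(Z_t)],\qquad h\,\mathbb E[A_t\nabla p_t(Z_t)].$$
Now sum over $t$. We have $p_0(0)=\mathbb Ep(g)$ and $P_t-tA_t=I-(1+t)A_t$. Also, $p_\tau(Z_\tau)$ and $\nabla p_\tau(Z_\tau)$ are the averages of $p(Z')$ and $\nabla p(Z')$ over the fresh Gaussian. This proves (a)–(c) with error $O(\Lambda h)$. Take $h=\delta/(dK)^{CK}$, rounded down so that $1/h$ is an integer. ∎

### 5.2 Filtering

The algorithm proceeds in rounds. A round has a radius $r\in[\varepsilon,r_0]$, where $r_0=C/\alpha$, and a center $\mu_0$ in the grid $\frac{\varepsilon}{10\sqrt d}\mathbb Z^d$. Given $\|\mu-\mu_0\|\le r$, its goal is to find a grid point within $0.9r$ of $\mu$. Set
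$$a=\min\Big(\frac{\sqrt\eta}\sigma,\frac{\sqrt\ell}r\Big),\qquad \lambda=\frac{1000\,\ell}{ar},\qquad K=2\lceil6\lambda^2\rceil,\qquad\theta=a(\mu-\mu_0).$$
Then $\lambda\ge800$, and $\lambda^2=O(\ell^2/r^2+\ell)=O(k)$.

Apply Theorem 5.1 to $X=aX^\circ$, with degree $3K$ and $\delta=e^{-Ck}$. From now on, $\mathbb E$ and $\Pr$ refer to the input $y_t=tX+B_t$, which we can simulate. We write $\mathbb E_\theta$ for the input $y_t=t(X+\theta)+B_t$. The Gaussian change of measure gives, for every bounded $\psi$,
$$\mathbb E_\theta\psi(Z)=\mathbb E\big[\psi(Z)\,e^{\langle\theta,B_1\rangle-\|\theta\|^2/2}\big]. \tag{4}$$

For each data point $x_i$, let $Z_i$ be the output $Z$ of the map on the path $ta(x_i-\mu_0)+B^i_t$. The Brownian motions $B^i$ and the coins of the map are drawn once for each point and each radius, and are reused for all centers. For a fixed center, the good points give independent outputs whose law is described by (4).

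Let $\Gamma=2\cdot10^4$ and $\Psi(z)=\big((2\lambda)^{-j}H_j(z)\big)_{j=1}^K$. The filter solves the convex quadratic program
$$\min_{\omega\in[0,1]^n}\ \frac12\|F\|^2+\frac\Gamma n\sum_i(1-\omega_i),\qquad\text{where }F=\frac1n\sum_i\omega_i\Psi(Z_i).$$
It returns the tensors $T_j=\frac1n\sum_i\omega_iH_j(Z_i)$. Comparison with $\omega=0$ and first-order optimality give
$$\|F\|\le200,\qquad\|T_j\|\le200(2\lambda)^j,\qquad\omega_i=1\ \text{ if }\langle F,\Psi(Z_i)\rangle<\Gamma. \tag{5}$$

**A test polynomial.** The analysis uses
$$\phi(t)=\frac1{N_0}\sum_{j=0}^K\frac{(\lambda t)^j}{j!},$$
where $N_0\ge1$ is chosen so that $\phi$ has mean one under $N(0,1)$. Since $K$ is even, $\phi>0$ on $\mathbb R$. For a unit vector $u$, write $\phi_u(z)=\phi(\langle u,z\rangle)$ and $\phi'_u(z)=\phi'(\langle u,z\rangle)$.

The Gaussian mean of $\phi^{(j)}$ lies in $[0,\lambda^j]$. Therefore
$$\phi_u(z)=1+\sum_{j=1}^Kc_j\langle H_j(z),u^{\otimes j}\rangle,\qquad0\le c_j\le\lambda^j/\sqrt{j!}. \tag{6}$$
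In particular, $\mathbb E\phi_u(g)^2\le e^{\lambda^2}$. The polynomial $\lambda\phi-\phi'=\lambda(\lambda t)^K/(N_0K!)$ is nonnegative, and its Gaussian mean is at most $\lambda(e\lambda^2/K)^{K/2}\le\lambda2^{-K}$.

By hypercontractivity, every polynomial to which we apply Theorem 5.1 below has Gaussian $L^2$ norm $e^{O(K)}$. By the choice of $\delta$, each resulting error is at most $10^{-5}$. So for $Y\in\{g,Z,Z'\}$,
$$|\mathbb E\phi_u(Y)-1|\le10^{-5},\qquad\mathbb E\phi_u(Y)^2\le2e^{\lambda^2},\qquad\mathbb E|\lambda\phi_u(Y)-\phi_u'(Y)|\le10^{-4}\lambda. \tag{7}$$
Hölder's inequality with $q=2\lambda^2$ now gives, for every random variable $\xi$,
$$\mathbb E[\phi_u(Y)|\xi|]\le(\mathbb E\phi_u(Y))^{1-2/q}(\mathbb E\phi_u(Y)^2)^{1/q}\,\|\xi\|_q\le1.7\,\|\xi\|_{2\lambda^2}. \tag{8}$$

**Regularity condition.** Define
$$\mathcal R_{F,u}=\{z:\langle F,\Psi(z)\rangle<\Gamma,\ \phi_u(z)\le\Gamma e^{\lambda^2}\}.$$
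We require the following for every radius used, every grid center within $r_0$ of $\mu$, and all $F$ and unit $u$: the average of $(\phi_u\mathbf 1_{\mathcal R_{F,u}})(Z_i)$ over the good points is within $1$ of its expectation under $\mathbb E_\theta$.

These functions are bounded by $\Gamma e^{\lambda^2}$. Their superlevel sets are intersections of three polynomial threshold sets of degree at most $K$, a class of VC dimension $O((d+1)^K)$. There will be $O(k)$ radii, and there are $(d/(\alpha\varepsilon))^{O(d)}$ centers. By the VC inequality and a union bound, the condition holds with probability $0.999$ for $n=d^{Ck}$. We assume it from now on.

### 5.3 Three ways to make progress

Let $\beta=2^{-10}$. For a density matrix $M$, define an event and a sequence of tensors by
$$G=\{\langle M,A\rangle>\beta/4\},\qquad U_j=\mathbb E[\mathbf 1_GH_j(Z')].$$
Markov's inequality gives $\Pr[G]\le8\eta/\beta\le10^{-3}$. For a unit tensor $U$, Theorem 5.1(a) gives $\mathbb E\langle U,H_j(Z')\rangle^2\le2$. Hence $\|U_j\|\le1$ by Cauchy–Schwarz.

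**Lemma 5.3.** *Suppose $0.9r\le\|\mu-\mu_0\|\le r$, and let $v=\theta/\|\theta\|$. For every density matrix $M$ and every unit $u$ with $\langle u,v\rangle\ge1/4$, one of the following holds:*

- *(i) $\langle T_j,u^{\otimes j}\rangle\ge(2\lambda)^{-j}$ for some $j\in[K]$;*
- *(ii) $\langle U_j,u^{\otimes j}\rangle\ge(2\lambda)^{-j}/100$ for some $j\in[K]$;*
- *(iii) $\Pr\big[\langle M,A\rangle\le\beta/4\text{ and }v^\top Av\ge\beta\big]\ge e^{-2\lambda^2}$.*

*Under the subgaussian assumption of Theorem 1.3, (i) always holds.*

*Proof.* Let $\kappa=\mathbb E[\phi_u(Z')\,|u^\top Av|]$.

**Case 1: $\kappa\le1/16$.** Put $b=\langle v,B_1\rangle$. The matrix $I-(1+\tau)A$ has operator norm at most one. So Theorem 5.1(b) and (7) give
$$\mathbb E[\phi_u(Z)\,b]\ge\lambda\Big(\tfrac14(1-10^{-5})-2\kappa-10^{-4}\Big)-10^{-5}\ge\lambda/10 .$$

We check that this survives the filter. Fix any $F$ with $\|F\|^2\le2\Gamma$, and write $\mathcal R=\mathcal R_{F,u}$. By (8), and by (1) with $q=4\lambda^2$,
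$$\mathbb E[\phi_u(g)\langle F,\Psi(g)\rangle^2]\le1.7\|F\|^2 .$$
This polynomial has degree at most $3K$. By Theorem 5.1(a), its expectation at $Z$ is at most $4\Gamma$. Markov's inequality and (7) then give
$$\mathbb E[\phi_u(Z)\mathbf 1_{Z\notin\mathcal R}]\le4/\Gamma+2/\Gamma=6/\Gamma .$$
By (8), $\mathbb E[\phi_u(Z)b^2]\le7\lambda^2$. Therefore, by Cauchy–Schwarz,
$$\mathbb E[\phi_u(Z)\mathbf 1_{Z\in\mathcal R}\,b]\ge\lambda/10-\lambda\sqrt{42/\Gamma}\ge\lambda/20 .$$

The weight $\phi_u(Z)\mathbf 1_{Z\in\mathcal R}$ has mean in $[1/2,2]$. Also $\|\theta\|\lambda\ge900\ell$ and $\|\theta\|^2\le\ell$. By (4) and Jensen's inequality under this weight,
$$\mathbb E_\theta[\phi_u(Z)\mathbf 1_{Z\in\mathcal R}]\ge\tfrac12\exp\Big(\frac{\|\theta\|\lambda}{40}-\frac{\|\theta\|^2}2\Big)\ge\tfrac12e^{22\ell}\ge\frac7\alpha .$$

Now take $F$ to be the vector computed by the filter. By (5), every point with $Z_i\in\mathcal R$ has $\omega_i=1$. Since $\phi>0$, the regularity condition yields
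$$\frac1n\sum_i\omega_i\phi_u(Z_i)\ge\frac\alpha2\Big(\frac7\alpha-1\Big)\ge3 .$$
By (6), $\sum_jc_j\langle T_j,u^{\otimes j}\rangle\ge2$. If (i) failed, this sum would be at most $\sum_j2^{-j}\le1$. So (i) holds.

**Case 2: $\kappa>1/16$.** Since $0\preceq A\preceq I$,
$$|u^\top Av|\le\sqrt{v^\top Av}\le\tfrac1{32}+\mathbf 1_{v^\top Av\ge\beta}.$$
Hence $\mathbb E[\phi_u(Z')\mathbf 1_{v^\top Av\ge\beta}]\ge1/40$.

If $\mathbb E[\phi_u(Z')\mathbf 1_G]\ge1/80$, then (6) gives
$$\sum_jc_j\langle U_j,u^{\otimes j}\rangle\ge1/80-\Pr[G]>1/100,$$
and (ii) follows. Otherwise, the event $E$ in (iii) satisfies $\mathbb E[\phi_u(Z')\mathbf 1_E]\ge1/80$. By Cauchy–Schwarz and (7),
$$\Pr[E]\ge80^{-2}/(2e^{\lambda^2})\ge e^{-2\lambda^2}.$$

**Subgaussian noise.** Since $\nu^\circ\le2\nu$ and $a\le\sqrt\eta$, we have $\|\langle u,X\rangle\|_{2\lambda^2}\le2\sqrt\eta\,\lambda$. Theorem 5.1(c), together with (7) and (8), gives
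$$\lambda\,\mathbb E[\phi_u(Z')\,u^\top Au]\le3.4\sqrt\eta\,\lambda+\sqrt\eta+10^{-4}\lambda+10^{-5}\le0.002\lambda .$$
As $|u^\top Av|^2\le u^\top Au$, Cauchy–Schwarz gives $\kappa<1/16$. So we are in Case 1. ∎

### 5.4 Searching for the direction

Alternatives (i) and (ii) yield a correlated vector through the following lemma, proved in Appendix A.5.

**Lemma 5.4.** *There is a randomized procedure $\mathrm{Contract}$ that runs in time $d^{O(j)}$ on a tensor $T$ of order $j$ and outputs a unit vector $z$. Suppose that $u$ is a unit vector and $\langle T,u^{\otimes j}\rangle\ge\rho^j\|T\|>0$, where $0<\rho\le1$. Then $\langle z,u\rangle\ge\rho/8$ with probability at least $e^{-Cj/\rho^2}$.*

Set $\rho=1/(800\lambda^2)$.

**Algorithm $\mathrm{Improve}(\mu_0,r)$.** Compute $T_1,\dots,T_K$. Set $w=0\in\mathbb R^d$ and $\Sigma=0\in\mathbb R^{d\times d}$. For at most $C(\log d+\lambda^4)$ steps, make one of the following moves, chosen uniformly at random.

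1. Choose a uniform $j\in[K]$. Replace $w$ by the projection of $w+\frac\rho{16}\mathrm{Contract}(T_j)$ onto the unit ball.
2. Do the same with an estimate $\hat U_j$ in place of $T_j$. Here $U_j$ is defined by $M=M(\Sigma)$, and $\hat U_j$ is its empirical average over $(dK)^{CK}$ fresh simulations.
3. Simulate a fresh $A$, and replace $\Sigma$ by $\Sigma+A$.
4. Stop.

Return the grid point nearest to $\mu_0+rw$.

**Lemma 5.5.** *If $\|\mu-\mu_0\|\le r$, then $\mathrm{Improve}$ returns a point within $0.9r$ of $\mu$ with probability at least $d^{-O(\lambda^2)}e^{-O(\lambda^{10})}$. For subgaussian noise, the probability is at least $e^{-O(\lambda^{10})}$.*

*Proof.* If $\|\mu-\mu_0\|<0.9r$, it suffices to stop at once. Otherwise it suffices to stop when $\|v-w\|\le1/2$. In that case $\|\mu-\mu_0-rw\|\le0.6r$, and rounding adds at most $0.1r$.

Suppose $\|v-w\|>1/2$, and let $u=(v-w)/\|v-w\|$. Since $\|w\|\le1$, we have $\|v-w\|^2\le2\langle v-w,v\rangle$. Thus $\langle u,v\rangle\ge1/4$, and Lemma 5.3 applies with $M=M(\Sigma)$.

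In alternative (i), the bound (5) gives $\langle T_j,u^{\otimes j}\rangle\ge\rho^j\|T_j\|>0$. In alternative (ii), Chebyshev's inequality shows that $\|\hat U_j-U_j\|\le(2\lambda)^{-K}/200$ with probability at least $1/2$. Then $\|\hat U_j\|\le2$ and $\langle\hat U_j,u^{\otimes j}\rangle\ge\rho^j\|\hat U_j\|>0$.

In both alternatives, Lemma 5.4 shows that with probability $e^{-O(\lambda^6)}$ the next move uses a vector $z$ with $\langle z,u\rangle\ge\rho/8$. Such a move decreases $\|v-w\|^2$ by at least $\rho^2/256$ and leaves $\Sigma$ unchanged. There can be at most $256/\rho^2=O(\lambda^4)$ such moves.

In alternative (iii), with probability at least $e^{-2\lambda^2}/4$ the next move adds a matrix with $\langle M,A\rangle\le\beta/4$ and $v^\top Av\ge\beta$. By (2), this decreases
$$\log\operatorname{tr}e^\Sigma-v^\top\Sigma v$$
by at least $\beta/2$, and it leaves $w$ unchanged. This potential is nonnegative and starts at $\log d$. There can therefore be at most $2\log d/\beta$ such moves in the whole round, even though $u$ changes.

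These probability bounds hold conditionally on the past. Multiplying them, the algorithm makes only such moves and then stops with probability at least $d^{-O(\lambda^2)}e^{-O(\lambda^{10})}$. For subgaussian noise, only alternative (i) is needed. ∎

### 5.5 Combining ingredients: proof of Theorem 1.3

The mean of $\nu^\circ_\mu$ is within $\sigma$ of $\mu$. Apply Theorem 2.1 with purity $\alpha/2$, and round its output to the grid. This gives $O(1/\alpha)$ grid points, one of which is within $r_0=C/\alpha$ of $\mu$.

We use the radii $r_i=0.9^ir_0$ that are at least $\varepsilon$, and construct the map of Theorem 5.1 once for each. There are $O(\ell+\log(1/\varepsilon))$ radii, so their parameters satisfy
$$\sum_i\lambda_i^2=O\Big(\frac{\ell^2}{\varepsilon^2}+\ell\big(\ell+\log(1/\varepsilon)\big)\Big)=O(k),\qquad\sum_i\lambda_i^{10}=O(k^5).$$
With probability at least $0.995$, the trimming succeeds, there are enough good points, the coarse list and all the maps are correct, and the regularity condition holds. Condition on these events.

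A *run* picks a random coarse candidate and applies $\mathrm{Improve}$ at the radii $r_0,r_1,\dots$ in turn. By Lemma 5.5, it ends within $\varepsilon$ of $\mu$ with probability at least
$$q=d^{-Ck}e^{-Ck^5}.$$
For subgaussian noise we may take $q=e^{-Ck^5}$.

We output the results of $\lceil10/q\rceil$ independent runs. One of them succeeds, except with probability $e^{-10}$. The preprocessing and each run use $(dk)^{O(k)}$ time and reference samples. This proves the theorem. ∎

## A Deferred proofs

### A.1 Proof of Corollary 1.5

Run Theorem 1.3 with error $\varepsilon'=\varepsilon/6$. Let $\mathcal L$ be the list, and let $\mu^*$ be its best point. Let $\psi$ clip a real number to $[-2,2]$. For unit $u$ and $X\sim\nu$, define
$$D_u(t)=\mathbb E\psi(\langle u,X\rangle+t)-\mathbb E\psi(\langle u,X\rangle).$$
Since $\psi$ is monotone and $1$-Lipschitz, and $\nu$ has unit scale,
$$\tfrac34\min(|t|,1)\le|D_u(t)|\le|t| .$$

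For each $x\in\mathcal L$ and each direction $u$ from $x$ to another candidate, estimate $D_u(\langle u,\mu-x\rangle)$ to within $\varepsilon'$. By Hoeffding's inequality, $O(\log(2|\mathcal L|)/\varepsilon^2)$ trusted and reference samples suffice for all the estimates, with probability $0.99$.

Output any $x$ whose estimates are all at most $2\varepsilon'$ in absolute value. The point $\mu^*$ qualifies. If $x\neq\mu^*$ qualifies, then $|\langle u,\mu-x\rangle|\le4\varepsilon'$ in the direction $u$ of $\mu^*-x$. Hence $\|\mu^*-x\|\le5\varepsilon'$, and $\|\mu-x\|\le\varepsilon$. ∎

### A.2 Proof of Lemma 2.2

The lemma is an algorithmic form of Maurey–Nikishin factorization, and the first step is a Gaussian rounding argument as in [DL22]. Let $M$ be a density matrix, and draw $u\sim N(0,M)$ independently of $X\sim\nu$. Since $\Pr[\|u\|>10]\le0.01$, we have $\Pr[|\langle u,X\rangle|>10]\le0.26$. Given any $X$ with $X^\top MX>10^4$, the same event has probability at least $0.9$. Thus $\Pr[X^\top MX>10^4]\le0.3$.

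Put $R=2\cdot10^4$ and $f_M(x)=\mathbf 1[x^\top(M+I/d)x\le R]$. The bound above, applied to $(M+I/d)/2$, gives $\mathbb Ef_M\ge0.7$.

For $i=1,\dots,N=\lceil d\log d\rceil$, let $M_i=M(A_1+\dots+A_{i-1})$, and let $A_i$ be the empirical mean of $f_{M_i}(X)XX^\top/(Rd)$ over fresh samples. Then $0\preceq A_i\preceq I$ and $\langle M_i,A_i\rangle\le1/d$. By (2),
$$\sum_iA_i\preceq(\log d+2N/d)I\preceq(3N/d)I .$$
With $\mathrm{poly}(d)$ samples, every $A_i$ is within $1/d$ of its conditional expectation, with probability $0.999$. Then $f=\frac1N\sum_if_{M_i}$ satisfies $\mathbb E[f(X)XX^\top]\preceq4RI$. It vanishes when $\|x\|^2>Rd$, and $4R/0.7\le\sigma^2$. ∎

### A.3 Proof of Lemma 4.3

The distribution $\nu$ is centered with covariance $\frac29I$, so it has unit scale. Let $s=\lfloor(\ell/(18\varepsilon))^2\rfloor$. Then $1\le s\le k/4$ and $s=\Omega(k)$.

A random $s$-subset of $[d]$ meets a fixed one in more than $s/2$ elements with probability at most $(4s/d)^{s/2}\le d^{-s/4}$. We can therefore greedily choose at least $d^{s/4}$ subsets whose pairwise intersections have size at most $s/2$. Let $\Theta$ consist of their indicator vectors, multiplied by $3\varepsilon/\sqrt s$. This set is $3\varepsilon$-separated.

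Each $\mu\in\Theta$ has $\sum_i|\mu_i|\le\ell/6$, so $\nu_\mu\le e^{\ell/2}\nu\le\nu/(2\alpha)$. Hence, for every $\mu\in\Theta$, a sample of size $n$ from $\nu$ is within total variation distance $0.01$ of an $\alpha$-pure dataset for $\nu_\mu$. On this one input distribution, the list must cover each point of $\Theta$ with probability $0.89$. Its expected size is at least $0.89|\Theta|=d^{\Omega(k)}$.

For the semi-verified bound, draw $\mu$ uniformly from $\Theta$. The untrusted and reference samples are independent of $\mu$. Each trusted sample contributes mutual information at most
$$\max_{\mu\in\Theta}\mathrm{KL}(\nu_\mu\,\|\,\nu)=\max_{\mu\in\Theta}\sum_i\big(e^{-3|\mu_i|}-1+3|\mu_i|\big)\le41\varepsilon^2 .$$
By Fano's inequality, $\Omega(\log|\Theta|/\varepsilon^2)$ trusted samples are needed. ∎

### A.4 Proof of Lemma 5.2

Start with a constant forecast. Using fresh samples, estimate each vector $b_j=\mathbb E[\psi_j(W,\hat\Phi)(\Phi-\hat\Phi)]$ to within $h/4$. Stop if every estimate has norm at most $3h/4$. Otherwise we have an index $j$ and a unit vector $u$ with $\langle u,b_j\rangle\ge h/2$. Replace $\hat\Phi$ by the projection onto $\mathcal K$ of
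$$\hat\Phi+\frac h{2\Lambda^2}\,\psi_j(W,\hat\Phi)\,u .$$
Projection does not increase the distance to $\Phi$. Thus $\mathbb E\|\Phi-\hat\Phi\|^2$ decreases by at least $h^2/(4\Lambda^2)$, and there are at most $4\Lambda^4/h^2$ updates. By Chebyshev's inequality, polynomially many samples make all the estimates accurate with probability $1-\delta$. The forecast is evaluated by replaying the updates. ∎

### A.5 Proof of Lemma 5.4

The procedure chooses $i$ uniformly from $\{0,\dots,j-1\}$ and contracts the first $i$ modes with independent standard Gaussians. It flattens the remaining tensor into a matrix with $d$ rows, multiplies this matrix by a standard Gaussian vector, and normalizes the result. If the result is zero, it outputs any unit vector.

Write $T[x]$ for the contraction of the first mode with $x$. Suppose first that $\|T[u]\|\ge\rho\|T\|/2$, which always holds when $j=1$. Flattening now gives a vector $z_0$ with $\langle z_0,u\rangle\sim N(0,\|T[u]\|^2)$ and $\mathbb E\|z_0\|^2=\|T\|^2$. With probability at least $0.15-1/16$, we have both $\langle z_0,u\rangle\ge\|T[u]\|$ and $\|z_0\|\le4\|T\|$. The correlation is then at least $\rho/8$.

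Suppose instead that $\|T[u]\|<\rho\|T\|/2$. Write the next Gaussian as $g=tu+g_\perp$. With probability at least $1/2-1/4$,
$$\langle T[g_\perp],u^{\otimes(j-1)}\rangle\ge0\qquad\text{and}\qquad\|T[g_\perp]\|\le2\|T\| .$$
Independently, $t\ge4/\rho$ with probability at least $e^{-C/\rho^2}$. On these events $\|T[g]\|\le t\rho\|T\|$, and so
$$\langle T[g],u^{\otimes(j-1)}\rangle\ge t\rho^j\|T\|\ge\rho^{j-1}\|T[g]\| .$$
The left side is positive, so $T[g]$ satisfies the hypothesis with order $j-1$.

By induction, the success probabilities of the $j$ choices of $i$ sum to at least $e^{-Cj/\rho^2}$. Choosing $i$ uniformly loses a factor $j$, which is absorbed into the constant. ∎
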